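# Phonemes or Syllables? What an Information Quantizer Learns When It Hears Context

Claude

*Autonomous unpublished manuscript*

## Abstract

The information quantizer discovers phonemes by giving each speech segment the code that best predicts its word. Its guarantee concerns an encoder that hears one segment at a time, whereas modern encoders hear the surrounding speech. We determine what the quantizer learns with unrestricted context, in a large random language with $K$ phonemes and words of length $L$. For a bidirectional encoder there is a sharp threshold at $K\approx 27^{L/2}$. Above it, every optimal code is phonemic. Below it, every optimal code groups segments into syllable-like runs of length $3,5,7,\dots$, each named after its middle phoneme. A causal encoder trained in two stages has a similar threshold at $K\approx4^L$. Joint training removes the causal threshold, so that phonemes are recovered on both sides of it, but leaves the bidirectional threshold in place.

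## 1 Introduction

Word labels are easier to collect than phonetic transcriptions, and Wang et al. (2022) showed how to turn them into a phoneme inventory. Their *information quantizer* (IQ) estimates the distribution of the word given a segment, and rounds it to one of $K$ code distributions. Segments of the same phoneme have the same word posterior, so the best codes are the phonemes.

Wang et al. warn that the encoder must have no recurrent connection between segments, but do not analyze what such a connection would do. The question is a practical one. Their own features come from contrastive predictive coding (van den Oord et al., 2019), an architecture with a causal recurrent layer, and most later speech encoders are bidirectional. *If the encoder hears the context, which units does IQ learn?*

Two effects compete. When neighboring segments share a code, a word contains fewer distinct codes, and each of them says more about the word. But a shared code may straddle a word boundary, and it cannot fully describe both words. We solve this trade-off over all measurable encoders.

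We make three contributions. (1) We compute the largest information that a $K$-valued contextual code can carry about the word, up to an additive $o(1)$. (2) We show that every optimal code consists of runs of one length $c$, given by an explicit staircase, and that its normalized mutual information (NMI) with the phonemes tends to $1/c$. (3) We show that the training procedure matters: a jointly trained causal IQ has vanishing token error rate, even where two-stage training mislabels most tokens.

| Encoder | Training | Learns phonemes when | Otherwise learns runs of length |
|---|---|---|---|
| bidirectional | two-stage or joint | $K>27^{L/2}$ | $3,5,7,\dots$, named by the middle phoneme |
| causal | two-stage | $K>4^L$ | $2,3,4,\dots$, named by the first phoneme |
| causal | joint | always | none |

Table 1: Optimal units as $K,L\to\infty$ with $(\log K)/L$ tending to a positive constant. Thresholds are on the exponential scale.

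## 2 Related works

The closest work is Wang et al. (2022), whose Proposition 3 identifies the phonemes as the most informative code of an isolated segment. They also compare joint training experimentally with a two-stage baseline derived from the deterministic information bottleneck (Strouse and Schwab, 2016). Later theory for unsupervised speech recognition takes the type of unit as given (Wang et al., 2023; Yang et al., 2026). In particular, the syllable-level guarantee of Wang et al. (2026) assumes the true syllable boundaries. Here the size of the unit is a conclusion.

Empirically, syllabic units emerge in bidirectional models trained with visual grounding (Peng et al., 2023) or sentence-level self-distillation (Cho et al., 2024). Long context can also reduce phone discriminability (Robertson and Dunbar, 2023). Those objectives differ from IQ. We know of no earlier theorem that derives a transition from phonemes to longer units from a speech training objective.

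The equivalence of KL clustering and information maximization is classical (Dhillon et al., 2003), and Bhatt et al. (2021) give general bounds on the information a quantizer retains. Our problem resembles the conjecture of Kumar and Courtade (2013) that a single coordinate is the most informative Boolean function of a string under memoryless noise, for which proofs have recently been announced (e.g., Ky and Tran, 2026). Our noise is an unknown shift, and single coordinates are not always optimal. The markers in Lemma 1 are a standard device from ergodic theory (Keane and Smorodinsky, 1977).

## 3 Phoneme Discovery with Context

### 3.1 Notation

Logarithms are natural, $[K]=\{1,\dots,K\}$, and $Z_{i:j}=(Z_i,\dots,Z_j)$. Intervals consist of integers. We write $\psi(x)=x\log x$, with $\psi(0)=0$. An entropy or information conditioned on an event is computed under the conditional law.

### 3.2 Statistical Model of Running Speech

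**Assumption 1.** *(random language) The segments $X=(X_t)_{t\in\mathbb Z}$ are i.i.d., and their phonemes $Z_t=z(X_t)$ are uniform on $[K]$. Words are consecutive blocks of $L\ge2$ segments. A training example consists of the label $Y=Z_{1:L}$ and the speech around position $T$, where $T$ is uniform on $[L]$ and independent of $X$.*

**Definition 1.** *(context) The input at position $t$ is $S_t=(X_{t+j})_{j\in\mathbb Z}$ for a **bidirectional** encoder, and $S_t=(X_{t+j})_{j\le0}$ for a **causal** encoder. The encoder receives $S_T$ and is not told $T$.*

This language favors phoneme discovery. The phoneme segmentation is exact, the prior is uniform, and there is no allophony. The posteriors $P_{Y|X_T=x}$ of two segments agree exactly when their phonemes agree, as the statistical definition of Wang et al. (2022) requires.

### 3.3 Problem Formulation

An assignment function $\hat z$ is any measurable map from inputs to $[K]$. It produces the stationary code sequence $C_t=\hat z(S_t)$. We evaluate it by

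$$I(\hat z)=I(C_T;Y),\qquad \mathrm{NMI}(\hat z)=\frac{2I(C_0;Z_0)}{H(C_0)+\log K},\qquad P_{\rm TER}(\hat z)=\min_\pi\mathbb P\{\pi(C_0)\ne Z_0\},$$

where $\pi$ ranges over permutations of $[K]$. The phoneme code $C_t=Z_t$ has information at least $\log(K/L)$, since $H(Z_T|Y)\le\log L$.

## 4 Contextual Information Quantizer

### 4.1 Training

An IQ consists of a word posterior model $R_S$, an assignment function $\hat z$, and code distributions $Q_1,\dots,Q_K$ on $[K]^L$. For fixed $\lambda>0$, the population form of the loss of Wang et al. (2022) is

$$\mathcal L=\mathbb E[-\log R_{S_T}(Y)]+\lambda\,\mathbb E\,D_{\rm KL}(R_{S_T}\|Q_{C_T}).\tag{1}$$

They assign each input to its nearest code distribution. Leaving $\hat z$ free does not change the minimum, so our results cover that rule.

A **joint optimum** minimizes (1) over all three components. A **two-stage optimum** first sets $R$ to the true posterior and then minimizes over $\hat z$ and $Q$. In that case the best codebook makes the expected divergence equal to $I(S_T;Y)-I(\hat z)$, so two-stage optima are the maximizers of $I(\hat z)$. Both kinds of optimum exist by compactness, because the true posterior takes finitely many values.

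### 4.2 Optimal Run Length

Define

$$m(x,y)=\begin{cases}\min(x,y)&\text{bidirectional},\\ y\,\mathbf 1\{x>0\}&\text{causal}.\end{cases}$$

This will count the tokens wasted when a code occurs $x$ times before a word boundary and $y$ times after it. Put

$$w(c)=\sum_{i=1}^{c-1}m(i,c-i),\qquad f_\kappa(c)=\log c-\kappa\frac{w(c)}c,\qquad g(\kappa)=\max_{c\ge1}f_\kappa(c).$$

Thus $w(c)=\lfloor c^2/4\rfloor$ in the bidirectional case and $w(c)=c(c-1)/2$ in the causal case. The function $g$ is finite and convex on $(0,\infty)$, hence continuous.

**Proposition 1.** *Call a length admissible if it is an odd positive integer (bidirectional) or any positive integer (causal). For admissible $c$, define the transition point*

$$\theta_c=\frac{2c(c+2)}{(c+1)^2}\log\frac{c+2}{c}\ \ \text{(bidirectional)},\qquad \theta_c=2\log\frac{c+1}c\ \ \text{(causal)}.$$

*These points decrease strictly to $0$. If $\kappa>0$ is not one of them, then $f_\kappa$ has a unique maximizer $c(\kappa)$, the least admissible $c$ with $\theta_c<\kappa$.*

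The first transition is $\theta_1=\frac12\log27$ or $\theta_1=\log4$, respectively. The bidirectional transitions are approximately $1.648, 0.958, 0.654,\dots$, and the causal ones are $1.386, 0.811, 0.575,\dots$.

### 4.3 Theoretical Guarantee

All results use Assumption 1 and are proved in Appendix A.

**Theorem 1.** *(optimal information) Let $K,L\to\infty$ with $(\log K)/L\to\kappa\in(0,\infty)$. For either encoder,*

$$\max_{\hat z}I(\hat z)=\log\frac KL+g(\kappa)+o(1).$$

To describe the optima, let $c=c(\kappa)$. Set $b=(c-1)/2$ in the bidirectional case and $b=0$ in the causal case. Call $t$ an **anchor** if, among positions within distance $2L/3$ of $t$, the code $C_t$ occurs exactly on the run $[t-b,\,t-b+c-1]$. Denote this event by $B_t$.

**Theorem 2.** *(structure of the optimum) In the limit of Theorem 1, suppose $\kappa$ is not a transition point. Let $\hat z$ be a two-stage optimum for either encoder, or a joint optimum for the bidirectional encoder. Then:*

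1. *$\mathbb P(B_0)\to1/c$, so all but a vanishing fraction of segments lie in anchored runs of length $c$;*
2. *$I(C_0;Z_0\mid B_0)=(1-o(1))\log K$;*
3. *$\mathrm{NMI}(\hat z)\to1/c$ and $\liminf P_{\rm TER}(\hat z)\ge1-1/c$.*

Above the first transition, two-stage training has polynomially small error.

**Theorem 3.** *(short words) For each $\epsilon>0$ there is $K_0$ such that, if $K\ge K_0$ and $\log K\ge(1+\epsilon)\theta_1L$, then every two-stage optimum for either encoder satisfies $P_{\rm TER}(\hat z)\le K^{-\epsilon/(7+7\epsilon)}$.*

The remaining configuration has no transition at any $\kappa>0$.

**Theorem 4.** *(causal joint training) Let $K\to\infty$ with $\log L=o(\sqrt{\log K})$. Every joint optimum for the causal encoder satisfies*

$$P_{\rm TER}(\hat z)=O\!\left(\frac{\log^2(L\log K)}{\log K}\right),$$

*where the constant depends only on $\lambda$.*

The intuition for Theorems 1–3 is as follows. Runs of length $c$ reduce the number of codes per word from $L$ to $L/c$, which gains $\log c$ nats. A segment that reports the phoneme $j$ positions away reaches outside its word with probability $|j|/L$, and then loses $\log K$ nats. The average loss over a run is $\kappa w(c)/c$. The main work is to show that no other use of context does better.

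## 5 Analysis

**Why joint training helps only the causal encoder.** Joint training pulls $R$ toward the codebook. As a result, a surprise of $u$ nats under the code distribution costs only about $\log u$ (Lemma 4). For a causal encoder at position $t$ of a word, the unavoidable surprise is $(t-1)\log K$. The loss is therefore most sensitive at $t=1$, where the current phoneme is the only useful thing to report. For a bidirectional encoder the surprise is about $(L-1)\log K$ at every position. The logarithm is then nearly linear, and the loss reduces to mutual information.

**Bounded context is enough to beat phonemes.** The codes in Lemma 1 have a receptive field that does not grow with $K$ or $L$. Below the threshold, they already carry a constant amount more information than the phonemes.

**Limitation.** Our results concern population optima in an asymptotic model, and give no numerical prediction for a language with forty phonemes. The model has no sonority, so the runs are syllable-like only in being short groups organized around one segment. It also hides word boundaries completely. An encoder that could locate them would attain the maximum $I=\log K$ by repeating the first phoneme throughout each word. Finally, for joint bidirectional training above the threshold we prove $\mathrm{NMI}\to1$, but no upper bound on the token error rate.

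## 6 Conclusion

With context, the most informative code for a word need not be phonemic, even when the codebook has exactly the size of the phoneme inventory. In a random language the ratio $(\log K)/L$ determines the length of the optimal unit. Of the four combinations of encoder and training procedure, only causal encoding with joint training recovers phonemes at every value of this ratio.

## References

A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. 2021. Information-distilling quantizers. *IEEE Transactions on Information Theory*. arXiv:1812.03031.

C. J. Cho, A. Mohamed, S.-W. Li, A. W. Black, and G. K. Anumanchipalli. 2024. SD-HuBERT: Sentence-level self-distillation induces syllabic organization in HuBERT. In *ICASSP*.

I. S. Dhillon, S. Mallela, and R. Kumar. 2003. A divisive information-theoretic feature clustering algorithm for text classification. *JMLR*, 3.

M. Keane and M. Smorodinsky. 1977. A class of finitary codes. *Israel Journal of Mathematics*, 26.

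G. R. Kumar and T. A. Courtade. 2013. Which Boolean functions are most informative? arXiv:1302.2512.

Vu Khac Ky and Tuan Tran. 2026. Dictators are most informative. arXiv:2609.24184.

A. van den Oord, Y. Li, and O. Vinyals. 2019. Representation learning with contrastive predictive coding. arXiv:1807.03748.

P. Peng, S.-W. Li, O. Räsänen, A. Mohamed, and D. Harwath. 2023. Syllable discovery and cross-lingual generalization in a visually grounded, self-supervised speech model. arXiv:2305.11435.

S. Robertson and E. Dunbar. 2023. Bigger is not always better: The effect of context size on speech pre-training. arXiv:2312.01515.

DJ Strouse and D. Schwab. 2016. The deterministic information bottleneck. In *UAI*.

L. Wang, S. Feng, M. Hasegawa-Johnson, and C. D. Yoo. 2022. Self-supervised semantic-driven phoneme discovery for zero-resource speech recognition. In *ACL*, pages 8027–8047.

L. Wang, M. Hasegawa-Johnson, and C. D. Yoo. 2023. A theory of unsupervised speech recognition. In *ACL*.

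L. Wang, K.-W. Chang, K. Kashino, D. Harwath, M. Hasegawa-Johnson, and J. R. Glass. 2026. Unsupervised speech recognition at the syllable level. arXiv:2608.22907.

Z. Yang, J. Barkoczi, R. Schlüter, and H. Ney. 2026. Sequence-level unsupervised training in speech recognition: A theoretical study. arXiv:2603.02285.

## A Proofs of Theoretical Results

We use one standard fact repeatedly. Suppose $V_1,\dots,V_n$ are finite-valued and their joint law has density at most $\beta$ with respect to some product law. Then $\sum_iH(V_i)-H(V_{1:n})\le\log\beta$, since the left side is the least divergence from the joint law to a product law. Consequently, for any finite-valued $C$,

$$I(V_1;V_2)\le\log\beta,\qquad I(V_1;V_3|V_2)\le\log\beta,\qquad\sum_iI(C;V_i)\le H(C)+\log\beta.\tag{2}$$

### A.1 Optimal run length

*Proof of Proposition 1.* In the causal case, $f_\kappa(c+1)-f_\kappa(c)=(\theta_c-\kappa)/2$, which gives the claim.

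In the bidirectional case, $w(c)/c$ equals $c/4$ for even $c$ and $(c-1/c)/4$ for odd $c$. Let $c$ be even. If $\kappa c\ge2$, then

$$\frac{f_\kappa(c-1)+f_\kappa(c+1)}2-f_\kappa(c)=\frac{\kappa c}{4(c^2-1)}-\frac12\log\Big(1+\frac1{c^2-1}\Big)>0.$$

If $\kappa c<2$, then $f_\kappa(c+1)-f_\kappa(c)>\frac1{c+1}-\frac1{2c}>0$. So no even length is optimal.

For odd $c$, $w(c)/c=\frac12\sinh(\log c)$, so $\log c$ is a strictly concave function of $w(c)/c$. The slope of the chord from $c$ to $c+2$ is $\theta_c$. These slopes therefore decrease strictly, and $f_\kappa(c+2)-f_\kappa(c)$ has the sign of $\theta_c-\kappa$. ∎

### A.2 Construction of runs

**Lemma 1.** *In the limit of Theorem 1, for every $c\ge1$ and $\epsilon>0$ there is an assignment function with bounded receptive field, uniformly distributed $C_0$, and $I(\hat z)\ge\log(K/L)+f_\kappa(c)-\epsilon-o(1)$.*

*Proof.* Fix a small $\rho>0$, let $M=\lceil\rho^{-2}\rceil$, and take $K\ge1/\rho$. Call $t$ a marker if $(Z_t-Z_{t-1})\bmod K<\rho K$. Markers occur independently, with a probability in $[\rho,2\rho]$. Let $\tau_t\ge0$ be the distance from $t$ back to the latest marker. With $b=\lfloor(c-1)/2\rfloor$ (bidirectional) or $b=0$ (causal), define

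$$V_t=\begin{cases}t+b-(\tau_t\bmod c)&\tau_t<M,\\ t&\text{otherwise},\end{cases}\qquad C_t=Z_{V_t}.$$

The offset $V_t-t$ is a function of $Z_{t-M:t}$, and is nonpositive in the causal case. Adding a constant modulo $K$ to all phonemes preserves the markers, so $C_0$ is uniform.

As $\rho\to0$, the law of $\tau_0\bmod c$ tends to the uniform law and $\mathbb P\{\tau_0\ge M\}\to0$, uniformly in $K\ge1/\rho$. Hence $\mathbb E|V_0|\to w(c)/c$. Also $V_t=V_{t-1}$ whenever $\tau_t<M$ and $c\nmid\tau_t$, so $p:=\mathbb P\{V_0\ne V_{-1}\}$ has $\limsup p\le1/c$.

The word $Y$ determines $V_t$ for $M<t\le L$. Given $Y$, the number of possible values of $V_T$ is therefore at most $M+2c+1+\sum_{M+1<t\le L}\mathbf 1\{V_t\ne V_{t-1}\}$. By Jensen's inequality, $H(V_T|Y)\le\log(pL+M+2c+1)$.

The pair $(Y,V_T)$ determines $C_T$ unless $V_T\notin[L]$. By stationarity this has probability $\mathbb E|V_0|/L$ when $L\ge c$. Thus

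$$I(\hat z)\ge\log K-\log(pL+M+2c+1)-\mathbb E|V_0|\,\frac{\log K}L.$$

Choosing $\rho$ small enough proves the lemma. ∎

### A.3 The cost of sharing a code

Fix any $\hat z$. Let $N_k(J)$ count the positions in $J$ with code $k$, and put $D=\lfloor L/2\rfloor$ and $D'=L-D$. Define

$$m_k=m\big(N_k((-D,0]),N_k((0,D'])\big),\qquad \omega=\mathbb E\sum_km_k,\qquad a=\frac\omega L,\qquad\Psi=\mathbb E\sum_k\psi(N_k([L])).$$

Here $\omega$ measures sharing across a word boundary and $\Psi$ measures sharing inside a word. Terms with a factor $a$ are read as $0$ when $a=0$.

We **mark** tokens at the boundary between $0$ and $1$ as follows.

- *Bidirectional case.* For each $k$, mark $m_k$ tokens of code $k$ in $(-D,0]$ and $m_k$ in $(0,D']$, choosing those farthest from the boundary.
- *Causal case.* For each $k$ that occurs in $(-D,0]$, mark all $m_k$ tokens of code $k$ in $(0,D']$.

Apply the same rule at the boundary between $L$ and $L+1$. The two rules act on disjoint parts of $[L]$. Let $\Gamma$ equal $-$, $+$ or $0$ according as $T$ is marked at the left boundary, marked at the right boundary, or unmarked. Put

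$$\Delta=\mathbb P\{\Gamma=0\}\,I(C_T;X\mid Y,\Gamma=0)\ge0.$$

**Lemma 2.** $\displaystyle I(\hat z)+\Delta\le\log\frac KL+\frac\Psi L-a\Big[\log K-2\log L-3\log\frac1a-4\Big].$

*Proof.* We have $I(\hat z)\le H(\Gamma)+I(C_T;Y|\Gamma)$. We bound the contribution of each value of $\Gamma$.

*Unmarked tokens.* Let $n_k$ count the unmarked tokens of code $k$ in $[L]$, let $n=\sum_kn_k$, and let $p_0=\mathbb P\{\Gamma=0\}=\mathbb En/L$. Given $X$ and $\Gamma=0$, the code equals $k$ with probability $n_k/n$. Since $Y$ is a function of $X$,

$$\begin{aligned}p_0I(C_T;Y|\Gamma=0)+\Delta&=p_0I(C_T;X|\Gamma=0)\le\mathbb E\sum_k\frac{n_k}L\log\frac{Kn_k}n\\&\le p_0\log\frac KL+\frac\Psi L+(1-p_0).\end{aligned}\tag{3}$$

The last step uses $\psi(n_k)\le\psi(N_k([L]))$ and $\frac nL\log\frac Ln\le1-\frac nL$.

*Marked tokens, bidirectional case.* Each of $\Gamma=-$ and $\Gamma=+$ has probability $a$. Consider the probability law $\nu(dX,k)=\mathbb P(dX)\,m_k/\omega$. Given $\Gamma=-$, the pair $(C_T,Y)$ has the $\nu$-law of $(k,Z_{1:L})$. Given $\Gamma=+$, it has the $\nu$-law of $(k,Z_{1-L:0})$, by stationarity.

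These two words are independent under $\mathbb P$, and the $X$-marginal of $\nu$ has density at most $L/\omega=1/a$. By (2), the two values of $\Gamma$ together contribute at most $a(\log K+\log\frac1a)$. Adding (3) with $p_0=1-2a$, and $H(\Gamma)\le2a\log\frac1a+2a$, gives the claim.

*Marked tokens, causal case.* Now $\Gamma=-$ has probability $a$, and $\Gamma=+$ does not occur. We have $m_k\le L\,N_k((-D,0])$, and this bound is independent of $Y$ by causality. Hence

$$\mathbb P\{C_T=k,Y=y\mid\Gamma=-\}=\frac{\mathbb E[m_k\mathbf 1\{Y=y\}]}\omega\le\frac La\,\mathbb P\{C_0=k\}\,\mathbb P\{Y=y\}.$$

By (2), marked tokens contribute at most $a\log(L/a)$. Adding (3) with $p_0=1-a$, and $H(\Gamma)\le a\log\frac1a+a$, gives a bound at least as strong as the claim. ∎

Next we bound $\Psi$ in terms of $\omega$. For a finite $A\subset\mathbb Z$ and $\mu>0$, let

$$W(A)=\sum_{j\in\mathbb Z}m\big(|A\cap(-\infty,j]|,|A\cap(j,\infty)|\big),\qquad \sigma_\mu(A)=g(\mu)|A|+\mu W(A)-\psi(|A|).$$

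If $A=\{t_1<\dots<t_n\}$, then $W(A)=\sum_{i<n}(t_{i+1}-t_i)\,m(i,n-i)$. So $W(A)\ge w(n)$, and $W(A)\ge w(n)+1$ unless $A$ is an interval. Therefore

$$\sigma_\mu(A)=n\,[g(\mu)-f_\mu(n)]+\mu\,[W(A)-w(n)]\ge0.\tag{4}$$

Split the word into halves $J_1=(0,D]$ and $J_2=(D,L]$. Let $A_{k,i}=\{t\in J_i:C_t=k\}$ and $\Lambda_\mu=\frac1L\mathbb E\sum_{k,i}\sigma_\mu(A_{k,i})\ge0$.

**Lemma 3.** *For every $\mu>0$, $\ \Psi/L+\Lambda_\mu\le g(\mu)+a\,(\mu L+\log L+1)$.*

*Proof.* For integers $1\le x\le y$ with $x+y\le L$,

$$\psi(x+y)-\psi(x)-\psi(y)=x\log\frac{x+y}x+y\log\Big(1+\frac xy\Big)\le x(\log L+1).$$

Since $\min\le m$, stationarity gives $\Psi\le\mathbb E\sum_{k,i}\psi(|A_{k,i}|)+\omega(\log L+1)$.

Only cuts inside $J_i$ contribute to $W(A_{k,i})$, and each has at most $D$ positions of $J_i$ on either side. As $m$ is nondecreasing in both arguments, stationarity gives $\mathbb E\sum_kW(A_{k,i})\le|J_i|\,\omega$. Substitute $\psi(|A|)=g(\mu)|A|+\mu W(A)-\sigma_\mu(A)$ and divide by $L$. ∎

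Adding Lemmas 2 and 3 gives, for all $K$, $L$, $\mu$ and $\hat z$,

$$I(\hat z)+\Delta+\Lambda_\mu\le\log\frac KL+g(\mu)-a\Big[\log K-\mu L-3\log\frac La-5\Big].\tag{5}$$

Put $\kappa_K=(\log K-6\log L-5)/L$. Since $a\log\frac1a\le a\log L+\frac1L$,

$$I(\hat z)+\Delta+\Lambda_\mu\le\log\frac KL+g(\mu)-\omega(\kappa_K-\mu)+\frac3L.\tag{6}$$

*Proof of Theorem 1.* For the upper bound, take $\mu=\kappa_K\to\kappa$ in (6). Lemma 1 gives the lower bound. ∎

### A.4 The joint loss

By stationarity, $S_T$ is independent of $T$ and has the law of $S_0$, so we index the input as $S_0$. Given the input and $T=t$, the word is uniform on a set $\mathbb Y_t$. In the bidirectional case $\mathbb Y_t=\{Z_{1-t:L-t}\}$. In the causal case $\mathbb Y_t$ consists of the words beginning with $Z_{1-t:0}$. Define

$$r_t=R_{S_0}(\mathbb Y_t),\quad s_t=Q_{C_0}(\mathbb Y_t),\quad U_t=-\log s_t,\quad u_t=\log\frac{K^{L-1}}{|\mathbb Y_t|},\quad h=\frac1L\sum_t\log|\mathbb Y_t|.$$

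Let $\ell$ be the loss conditional on the input, so that $\mathcal L=\mathbb E\ell$. Let $d(r,s)=r\log\frac rs-r+s\ge0$, and

$$\varphi(u)=\min_{0<r\le1}\Big[-\frac{\log r}L+\lambda r(\log r+u-1)\Big],$$

with minimizer $r(u)$ and $\varphi(\infty)=\infty$.

**Lemma 4.** *Let $K\to\infty$ with $\log L=o(\log K)$.*

*(a) The function $\varphi$ is nondecreasing, and $\varphi(u)\le\lambda u$. Uniformly for $u\ge\frac12\log K$,*

$$\varphi'(u)=\lambda r(u)=\frac{1+O(u^{-1}\log(Lu))}{Lu}.$$

*(b) For $x\ge0$, $\mathbb P\{U_t<u_t-x\}\le e^{-x}$. Hence $\mathbb E(u_t-U_t)_+\le1$.*

*(c) Always $\ell\ge h$. Outside an event of probability at most $L^2/K$,*

$$\ell\ge h+\sum_t\ell_t,\qquad\text{where }\ \ell_t:=-\frac{\log r_t}L+\lambda d(r_t,s_t)\ge\varphi(U_t).$$

*Proof.* (a) The bracket increases with $u$, and taking $r=1$ gives the upper bound. The bracket is strictly convex in $r$, so $r(u)$ is unique and $\varphi'=\lambda r(u)$. For $u\ge\frac12\log K$ and large $K$, the minimizer is interior and satisfies $\lambda Lr(u+\log r)=1$. This implies $1/(\lambda Lu)\le r\le1$. Substituting the resulting bound on $|\log r|$ into the same equation gives the estimate.

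(b) Each word lies in $\mathbb Y_t$ with probability $|\mathbb Y_t|/K^L$. So $\mathbb Es_t\le\sum_k\mathbb EQ_k(\mathbb Y_t)=e^{-u_t}$, and Markov's inequality applies.

(c) By Jensen's inequality, the conditional cross entropy is at least $h-\frac1L\sum_t\log r_t\ge h$. The sets $\mathbb Y_t$ are disjoint when $Z_{1-L},\dots,Z_0$ are distinct, which fails with probability at most $L^2/K$. When they are disjoint, data processing gives $D_{\rm KL}(R_{S_0}\|Q_{C_0})\ge\sum_td(r_t,s_t)$. ∎

Below we prove lower bounds on $\ell-h$ outside events of total probability at most $K^{-1/2+o(1)}$. These lower bounds never exceed a fixed polynomial in $L\log K$, and $\ell-h\ge0$ always. So the exceptional events cost at most $K^{-1/2+o(1)}$ in expectation. We call terms of this size *negligible*.

**Lemma 5.** *In the limit of Theorem 1, a bidirectional joint optimum satisfies $I(\hat z)\ge\log(K/L)+g(\kappa)-o(1)$.*

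*Proof.* Here $h=0$, and every $u_t$ equals $u:=(L-1)\log K$.

*Lower bound for any IQ.* Let $x_t=\min(U_t-u,2\log K)$. The cross entropy of $Y$ under the distributions $(Q_k(y)+K^{-L-1})/(1+1/K)$, with $k=C_T$, is at least $H(Y|C_T)=L\log K-I(\hat z)$. Therefore

$$\frac1L\sum_t\mathbb Ex_t\ge\log K-I(\hat z)-\frac1K.$$

By Lemma 4(b), $\mathbb E|x_t|\le\mathbb Ex_t+2$, and $x_t\ge-2\log K$ except with probability $K^{-2}$. In that range, Lemma 4(a) gives

$$\varphi(U_t)\ge\varphi(u+x_t)\ge\varphi(u)+\frac{x_t-O(|x_t|/L)}{Lu}.$$

Lemma 4(c) now yields

$$u\,[\mathcal L-L\varphi(u)]\ge(1-O(1/L))\,(\log K-I(\hat z))-o(1).\tag{7}$$

*A competitor.* Take $\hat z^\circ$ from Lemma 1 with an optimal $c$, and let $Q_k=P_{Y|C_T=k}$. Its code is uniform, so $Q_k(y)\le K^{1-L}$. With $r=r(u)$, which satisfies $Lr=O(1/u)$, set

$$R_{S_0}=r\sum_t\mathrm{Unif}(\mathbb Y_t)+(1-Lr)\,Q_{C_0}.$$

The cross entropy is at most $-\log r$. In the divergence, words outside $\bigcup_t\mathbb Y_t$ contribute $-Lr+O(u^{-2})$.

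A word that belongs to $n\ge1$ of the sets $\mathbb Y_t$ and has $Q_{C_0}$-mass $s$ contributes at most $nr\log(nr/s)+s\log(1/s)$, because $\psi$ decreases on $(0,1/e)$. The terms $s\log(1/s)$ are negligible. So is the expected contribution of $nr\log n$, since some $n$ exceeds $1$ with probability at most $L^2/K$. Hence the loss of the competitor satisfies

$$\mathcal L^\circ\le L\varphi(u)+\lambda r\sum_t\mathbb E(U_t-u)+O(u^{-2}).$$

For this codebook, $\frac1L\sum_t\mathbb E(U_t-u)=\log K-I(\hat z^\circ)=O(\log L)$. Also $\lambda Lru=1+O(1/L)$. Thus

$$u\,[\mathcal L^\circ-L\varphi(u)]\le\log K-I(\hat z^\circ)+o(1).$$

A joint optimum has $\mathcal L\le\mathcal L^\circ$, so (7) gives $I(\hat z)\ge I(\hat z^\circ)-o(1)$. Let $\epsilon\to0$ in Lemma 1. ∎

### A.5 Structure of the optimum

*Proof of Theorem 2.* By Theorem 1 or Lemma 5, $I(\hat z)\ge\log(K/L)+g(\kappa)-o(1)$. Applying (6) with $\mu=\kappa_K$, and then with $\mu=\kappa/2$, gives

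$$\Delta\to0,\qquad\Lambda_{\kappa_K}\to0,\qquad\omega=O(1).$$

*Part 1.* Since $c$ is the unique maximizer of $f_\kappa$, (4) gives a constant $\gamma>0$ with the following property. For large $K$, every nonempty $A$ other than an interval of length $c$ has $\sigma_{\kappa_K}(A)\ge\gamma|A|$. So with probability $1-o(1)$, the positions that lie in the same half as $T$ and share its code form an interval of length $c$.

Fix $M>c$. All but $O(M)$ positions are farther than $M$ from the ends of their half. By stationarity, $\{t:|t|\le M,\ C_t=C_0\}$ is an interval of length $c$ with probability $1-o(1)$.

To exclude more distant repeats, let $G$ be the distance from $0$ to the next occurrence of $C_0$. Each code $k$ has at most one pair of consecutive occurrences $t<t'$ with $-D<t\le0<t'\le D'$, and such a pair forces $m_k\ge1$. A pair at distance $j<L$ has $\min(j,L-j,D)$ possible placements. Hence, for large $L$,

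$$\omega\ge(M-c)\,\mathbb P\{M-c\le G\le3L/4\}.$$

The distance to the previous occurrence has the same law as $G$. Each end of the run through $0$ has $c$ possible positions. So the probability that $C_0$ recurs at a distance in $(M,3L/4]$ is at most $2c\omega/(M-c)+o(1)$.

Let $K\to\infty$ and then $M\to\infty$. With probability tending to $1$, position $0$ lies in an anchored run. This event is the disjoint union of $c$ translates of $B_0$, so $\mathbb P(B_0)\to1/c$.

*Part 2.* An anchor at $t\in\{1,L\}$ is unmarked. In the bidirectional case, its run has $b+1$ tokens inside the word and $b$ outside, and only the $b$ inside tokens farthest from the boundary are marked. In the causal case, position $L$ is never marked, and the code of an anchor at $1$ does not occur in $(-D,0]$.

Thus $F_t=\{T=t\}\cap B_t$ is contained in $\{\Gamma=0\}$, and it has probability $(1+o(1))/(cL)$. Conditioning on a variable changes a mutual information by at most the entropy of that variable. On $F_t$, the code is a function of $X$. Therefore

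$$\mathbb P(F_t)\,H(C_t\mid Y,B_t)\le\Delta+H(\mathbf 1_{F_t})=\Delta+O\Big(\frac{\log L}L\Big),$$

and $H(C_t|Y,B_t)=o(L)=o(\log K)$.

Write $\nu=\mathbb P(\cdot|B_0)$. By stationarity, both $H_\nu(C_0|Z_{1-L:0})$ and $H_\nu(C_0|Z_{0:L-1})$ are $o(\log K)$. The chain rule gives

$$H_\nu(C_0|Z_0)\le H_\nu(C_0|Z_{1-L:0})+H_\nu(C_0|Z_{0:L-1})+I_\nu(Z_{1-L:-1};Z_{1:L-1}|Z_0).$$

The last term is $O(1)$ by (2), since $\nu$ has bounded density. So $H_\nu(C_0|Z_0)=o(\log K)$. Moreover,

$$(1-o(1))\log K\le I(\hat z)\le H(C_0)\le\log2+\mathbb P(B_0)H_\nu(C_0)+(1-\mathbb P(B_0))\log K.$$

Hence $H(C_0)$ and $H_\nu(C_0)$ are both $(1-o(1))\log K$, which proves Part 2.

*Part 3.* By Part 2 and (2), $I_\nu(C_0;Z_j)=o(\log K)$ for every $j\ne0$. Condition on the position of the anchor whose run covers $0$, if there is one. This variable has at most $c+1$ values, so

$$I(C_0;Z_0)=\mathbb P(B_0)\sum_{j=-b}^{c-1-b}I_\nu(C_0;Z_j)+o(\log K)=\Big(\frac1c+o(1)\Big)\log K.$$

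This gives $\mathrm{NMI}\to1/c$. Finally, $c$ consecutive phonemes are distinct except with probability $O(1/K)$. When they are distinct, any permutation labels at most one token of the run correctly. So $\mathbb P\{\pi(C_0)=Z_0\}\le1/c+o(1)$, uniformly in $\pi$. ∎

### A.6 Phoneme discovery guarantees

*Proof of Theorem 3.* Put $\eta=\epsilon/(1+\epsilon)$. Then $\log K-\theta_1L\ge\eta\log K$ and $L=O(\log K)$. Comparison with the phoneme code gives $I(\hat z)\ge\log(K/L)$.

Since $g(\theta_1)=0$, inequality (5) with $\mu=\theta_1$ forces $a\le e^{5/3}LK^{-\eta/3}$. Lemma 3 then gives $\Psi/L\le K^{-\eta/3+o(1)}$. As $H(C_T|X)=\log L-\Psi/L$, we have

$$I(\hat z)=H(C_0)-\log L+\Psi/L-I(C_T;X|Y).$$

It follows that

$$[\log K-H(C_0)]+I(C_T;X|Y)\le K^{-\eta/3+o(1)}.\tag{8}$$

Call a quantity *small* if it is at most $K^{-\eta/6+o(1)}$. Multiplying by a fixed power of $L$ preserves smallness. Let $N^{(t)}$ be the vector of code counts on $(t,t+L]$. By (8) and Pinsker's inequality, the law of $C_0$ is within small total variation of uniform, and $\mathbb E\|N^{(0)}-\mathbb E[N^{(0)}|Y]\|_1$ is small. Round the conditional expectation to the nearest integer vector $F(Y)$. By stationarity, for each $t$,

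$$N^{(t)}=F(Z_{t+1:t+L})\quad\text{except with small probability}.\tag{9}$$

The words $Z_{1-L:0}$ and $Z_{1:L}$ are independent. By (9), the law of $(N^{(-L)},N^{(0)})$ is within small total variation of that of two independent copies. Such copies share a code with probability at most $L^2\max_k\mathbb P\{C_0=k\}$, which is small. So $\mathbb P\{C_0=C_L\}$ is small.

Now $N^{(-1)}-N^{(0)}=e_{C_0}-e_{C_L}$, where the $e_k$ are the standard basis vectors. By (9), both $C_0$ and $C_L$ can be read from $Z_{0:L}$, except with small probability. By stationarity there are functions $G_+$ and $G_-$ such that

$$C_0=G_+(Z_{0:L})=G_-(Z_{-L:0})\quad\text{except with small probability}.$$

The block $Z_{-L:-1}$ is independent of $Z_{0:L}$. Averaging gives a fixed value $v$ of this block for which $G_+(Z_{0:L})\ne G_-(v,Z_0)$ has small probability. With $\chi=G_-(v,\cdot)$, it follows that $\mathbb P\{C_0\ne\chi(Z_0)\}$ is small.

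Since $C_0$ is nearly uniform, the image of $\chi$ misses only a small fraction of $[K]$. So $\chi$ agrees with a permutation outside a small fraction of $[K]$. Hence $P_{\rm TER}\le K^{-\eta/6+o(1)}\le K^{-\eta/7}$ for large $K$. ∎

*Proof of Theorem 4.* We use the notation of A.4, with $u_t=(t-1)\log K$. Let $\xi=\log^2(L\log K)/\log K$. Negligible terms are $o(\xi/L)$.

*Lower bound for any IQ.* For $r,s\in[0,1]$ we have $-\log r\ge(1-r)^2$ and $d(r,s)\ge(r-s)^2/2$. Therefore

$$\ell_1\ge\frac{\min(1,\lambda)}{2L}(1-s_1)^2.$$

For $t\ge2$, Lemma 4(b) gives $U_t\ge u_t/2$ except with probability $K^{-1/2}$. In that range, Lemma 4(a) gives

$$\varphi(U_t)\ge\varphi(u_t)-O\Big(\frac{(u_t-U_t)_+}{Lu_t}\Big).$$

Since $\mathbb E(u_t-U_t)_+\le1$ and $\sum_{t\ge2}1/u_t=O(\log L/\log K)$, Lemma 4(c) yields

$$\mathcal L\ge h+\sum_{t\ge2}\varphi(u_t)+\frac{\min(1,\lambda)}{2L}\,\mathbb E(1-s_1)^2-O(\xi/L).\tag{10}$$

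*A competitor.* Put $\alpha_t=r(u_t)$ for $t\ge2$, and $\alpha_1=1-\sum_{t\ge2}\alpha_t$. By Lemma 4(a), $1-\alpha_1=O(\log L/(L\log K))$ and $-\log\alpha_t=O(\log(L\log K))$. Use the phoneme code $C_0=Z_0$, with

$$Q_k=\sum_t\alpha_t\,\mathrm{Unif}\{y:y_t=k\},\qquad R_{S_0}=\sum_t\alpha_t\,\mathrm{Unif}(\mathbb Y_t).$$

The divergence between the $t$-th components of $R_{S_0}$ and $Q_{Z_0}$ is $u_t$. By joint convexity of the divergence,

$$\begin{aligned}\mathcal L^\circ&\le h-\frac1L\sum_t\log\alpha_t+\lambda\sum_{t\ge2}\alpha_tu_t\\&=h+\sum_{t\ge2}\varphi(u_t)-\frac{\log\alpha_1}L+\lambda\sum_{t\ge2}\alpha_t(1-\log\alpha_t)\\&=h+\sum_{t\ge2}\varphi(u_t)+O(\xi/L).\end{aligned}$$

Comparing with (10), every joint optimum has $\mathbb E(1-s_1)^2=O(\xi)$. Hence $\delta:=\mathbb P\{s_1\le1/2\}=O(\xi)$.

*Recovering the phoneme.* Recall that $s_1$ is the probability, under $Q_{C_0}$, that the word begins with $Z_0$. Let $\chi(k)$ be a most probable first phoneme under $Q_k$. Then $\mathbb P\{\chi(C_0)\ne Z_0\}\le\delta$.

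Since $Z_0$ is uniform, at most $\delta K$ phonemes have no preimage under $\chi$. There are only $K$ codes, so at most $\delta K$ phonemes have more than one preimage. Choose a permutation that agrees with $\chi$ on all unique preimages. Its error is at most $2\delta=O(\xi)$. ∎
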